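\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ch}{\operatorname{Ch}}

\title{\bf\Large Stability in Many-to-One Matching with Couples beyond Responsive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider markets in which hospitals have responsive preferences and at least two positions, and may evaluate the two members of a blocking couple jointly. Khare, Roy and Storcken asked which responsive preferences of couples ensure a stable matching for all preferences of hospitals and single doctors. We take up this question without assuming that couples are responsive. Suppose there are at least six hospitals, at least two couples and enough single doctors. We show that a domain of couples' preferences that is closed under renaming hospitals ensures a stable matching if and only if it lies in one of two explicit domains, neither of which contains the other. Sufficiency holds in markets of any size. For a fixed profile of couples' preferences and enough single doctors, we give a necessary and sufficient condition in three cases, one being that at most one couple is not responsive. Finally, we show that the known condition on hospitals' preferences remains sufficient on two larger classes of couples' preferences.
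\end{abstract}

\section{Introduction}

\subsection{Background of the problem}

Stable matchings of doctors to hospitals exist when doctors apply alone (Gale and Shapley \cite{GS}), but need not exist when some apply as couples (Roth \cite{Roth}). It is therefore natural to ask which preferences of couples are safe.

This question is best understood when every hospital has one position. Klaus and Klijn \cite{KK}, with a correction by Klaus, Klijn and Nakamura \cite{KKN}, proved existence for weakly responsive couples, and a maximal domain theorem under a restriction on attitudes to unemployment. Hatfield and Kojima \cite{HK} showed that the weaker condition of bilateral substitutability suffices. Tello \cite{Tello} obtained a maximal domain from that condition. Bando and Hirai \cite{BH} proved existence in many-to-many markets under a weakened substitutes condition, assuming among other things that no agent chooses two contracts with the same partner. They also showed that this assumption cannot be dropped. It fails for a hospital that would hire both members of a couple.

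For hospitals with several positions, the closest work is that of Khare, Roy and Storcken \cite{KRS}. They assume that couples are responsive, and they let a hospital exchange two of its doctors for a couple whenever it prefers the resulting staff. Their Theorem 1 presents a condition on couples, \emph{extreme-altruism}, as necessary and sufficient for existence at all preferences of the other agents. Their Theorem 2 does the same for a condition on hospitals, \emph{aversion to couple diversity}. Khare and Roy \cite{KR} admit non-responsive couples, but require the hospitals to agree on the ranking of all doctors, or of the members of each couple. Another line of work restores stability by changing capacities (Nguyen and Vohra \cite{NV}; Cs\'aji, Manlove, McBride and Trimble \cite{CMMT}). We keep capacities fixed and ask for no agreement among hospitals.

\subsection{Motivation of the problem}

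Responsiveness rules out most of what distinguishes a couple from two single doctors. Consider a couple $\{f,m\}$ whose members both like hospital $b$ best, but refuse to work in the same place. They may choose to have $m$ at $b$ and $f$ at another hospital $a$. If $m$ is rejected by $b$, they may prefer that $f$ leave $a$ and go to $b$. One rejection then causes a resignation elsewhere, and the usual argument for deferred acceptance breaks down.

Consider also a couple that would live on one well-paid job, but takes two other jobs if that one is lost. Neither couple is responsive, so \cite{KRS} says nothing about them. We shall see that any number of couples of the first kind is harmless, and so is any number of the second kind. Yet one couple of each kind can rule out every stable matching.

\subsection{Contribution of the paper}

We work in the model of \cite{KRS}, but allow a couple any strict preference. Our conditions describe how a couple reacts when one member loses an offer. The couple is \emph{loyal} if it keeps a position at the hospital, if any, where the other member was working. It is \emph{gradual} if its old and new choices have a location in common, where unemployment counts as a location. We also define \emph{altruism}, a form of extreme-altruism that makes sense without responsiveness. Our results are as follows.

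\begin{enumerate}
\item Altruism ensures a stable matching if all couples are loyal, or if all couples are gradual. With enough single doctors, we obtain a necessary and sufficient condition on three classes of profiles. Each class contains all responsive profiles (Theorem \ref{thm:profile} and Corollary \ref{cor:exact}).

\item Suppose there are at least six hospitals, at least two couples and enough single doctors. A domain that is closed under renaming hospitals ensures a stable matching if and only if all its preferences are altruistic and loyal, or all are altruistic and gradual (Theorem \ref{thm:domain}). So there are exactly two maximal domains of this kind.

\item For responsive couples we obtain an exact condition in markets of every size (Corollary \ref{cor:resp}). This recovers the sufficiency part of Theorem 1 of \cite{KRS} and corrects its necessity part.

\item Aversion to couple diversity remains sufficient when all couples are loyal or all are gradual. For such profiles it can replace altruism separately for each couple and hospital (Theorem \ref{thm:hosp}).
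\end{enumerate}

The main step is existence for gradual couples. As in Nguyen and Vohra \cite{NV} and Huang \cite{Huang}, we find a fractional solution and round it. Huang rounds exactly when a set of demand vectors is totally unimodular, a condition that one responsive couple and one single doctor can already violate. We instead confine each couple to a non-convex set of fractional demands that can be rounded by a network flow. We then prove that this set is contractible, which permits a fixed point argument.

\subsection{Organization of the paper}

Section \ref{sec:frame} sets out the model and the cutoffs from which we build matchings. Section \ref{sec:ex} gives three constructions with no stable matching. Section \ref{sec:couples} treats conditions on couples, and Section \ref{sec:hosp} conditions on hospitals. Section \ref{sec:end} discusses another blocking notion and the cases left open.

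\section{The framework}\label{sec:frame}

Let $H$ be a finite set of hospitals, where hospital $h$ has capacity $\kappa_h\ge2$. Unemployment is denoted by $\lambda$, and the elements of $L=H\cup\{\lambda\}$ are called \emph{locations}. The finite set $D$ of doctors is divided into a set $S$ of single doctors and a set $C$ of couples $c=\{f,m\}$. A \emph{household} is a single doctor or a couple. We say that single doctors are \emph{plentiful} if $|S|$ is at least the total capacity of every set of at most five hospitals.

\subsection{Matching}

\begin{definition}
A \emph{matching} is a map $\mu:D\to L$ such that, for every $h\in H$, the set $\mu(h)$ of doctors sent to $h$ has at most $\kappa_h$ elements.
\end{definition}

We call $h$ \emph{full} if $|\mu(h)|=\kappa_h$, and we write $\mu(c)=(\mu(f),\mu(m))$.

\subsection{Preferences}

All preferences are strict. For an agent $i$, we write $P_i$ for the strict relation and $R_i$ for ``preferred or equal''.

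\subsubsection{Preferences of hospitals}

Hospital $h$ has a set $D_h$ of acceptable doctors and a preference $P_h$ over the subsets of $D_h$ of size at most $\kappa_h$. This preference is \emph{responsive}: the empty set is the worst of these subsets, and the comparison of two sets is unchanged when the same new doctor is added to both, capacity permitting. A set containing an unacceptable doctor is worse than the empty set. The order of singletons is the hospital's \emph{ranking}. It follows that $h$ gains from filling a vacancy with an acceptable doctor, and from replacing a doctor by a higher-ranked one.

\subsubsection{Preferences of doctors and couples}

A single doctor has a preference over $L$. A couple has an arbitrary preference $P_c$ over $L^2$, where the first coordinate is the location of $f$. The couple is \emph{responsive} if there are preferences $P_f,P_m$ over $L$ such that it gains whenever one member moves to a better location and the other stays put.

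For $h\in H$, let $f_h$ and $m_h$ denote \emph{offers} from $h$ to $f$ and to $m$. A \emph{menu} is a set of offers. A pair $\sigma\in L^2$ uses a set $O(\sigma)$ of zero, one or two offers, and is \emph{available} in the menu $X$ if $O(\sigma)\subseteq X$. The couple's \emph{choice} $\Ch_c(X)$ is its best available pair. We often use the following fact:
\[
O(\Ch_c(X))\subseteq Y\subseteq X\quad\text{implies}\quad \Ch_c(Y)=\Ch_c(X).
\]

A \emph{move} of $c$ is a passage from $\Ch_c(X)$ to $\Ch_c(X\setminus\{o\})$, where $o$ is an offer used by $\Ch_c(X)$. Either member may lose the offer. Interchanging their names if necessary, we always write $o=m_b$ and denote the move by $(a,b)\to(a',b')$. Thus $b\in H$ and $b'\ne b$.

\begin{definition}
A move $(a,b)\to(a',b')$ is
\begin{itemize}
\item[(i)] a \emph{double withdrawal} if $a\in H$ and $\{a,b\}\cap\{a',b'\}=\emptyset$;
\item[(ii)] a \emph{split} if $a=\lambda$ and $\{a,b\}\cap\{a',b'\}=\emptyset$;
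\item[(iii)] a \emph{handover} if $a\in H$, $a\notin\{a',b'\}$ and $a'=b$.
\end{itemize}
\end{definition}

In a double withdrawal, the couple holds two jobs and abandons both employers. In a split, it replaces its only job by two jobs elsewhere. In a handover, $f$ goes to the hospital that rejected $m$, and neither member takes a position at her former hospital.

The members of a responsive couple choose from a menu as two single doctors would. All its moves therefore have $a'=a$, and none is of these three kinds. For a couple that never chooses to share a hospital, the absence of double withdrawals is the bilateral substitutability of \cite{HK}.

\subsubsection{Preference profiles}

A \emph{profile} gives a preference for every household and every hospital, including the sets $D_h$. Let $P_C$ be a profile of preferences of the couples alone. An \emph{extension} of $P_C$ is any profile in which the couples have these preferences.

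\subsection{Stability}

At a matching $\mu$, hospital $h$ is \emph{open} to a set $B$ of doctors if there is a set $Z$ with
\[
B\subseteq Z\subseteq\mu(h)\cup B,\qquad |Z|\le\kappa_h,\qquad Z\,R_h\,\mu(h).
\]
The location $\lambda$ is open to every set. The following is the stability notion of \cite{KRS}.

\begin{definition}
A single doctor $s$ \emph{blocks} $\mu$ with $a\in L$ if $a\,P_s\,\mu(s)$ and $a$ is open to $s$. A couple $c$ \emph{blocks} $\mu$ with $(a,b)$ if $(a,b)\,P_c\,\mu(c)$ and either
\begin{itemize}
\item[(i)] $a\ne b$, $a$ is open to $f$, and $b$ is open to $m$; or
\item[(ii)] $a=b$ and $a$ is open to $\{f,m\}$.
\end{itemize}
The matching is \emph{stable} if $\mu(h)\subseteq D_h$ for all $h\in H$ and no household blocks it.
\end{definition}

\begin{remark}\label{rem:open}
Suppose $\mu(h)\cup B\subseteq D_h$, and all members of $B$ are among the $\kappa_h$ best doctors of $\mu(h)\cup B$. Then $h$ is open to $B$: take for $Z$ those best doctors, or the whole set if it has fewer than $\kappa_h$ elements.
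\end{remark}

\subsection{Cutoffs}

We describe matchings by cutoffs, as in Azevedo and Leshno \cite{AL}. Let $n_h=|D_h|$. A \emph{cutoff vector} $t$ has integer coordinates $t_h\in[0,n_h]$ for $h\in H$. Let $T_h(t)$ be $D_h$ without its $t_h$ lowest-ranked doctors.

At $t$, a single doctor $s$ chooses her best location among $\lambda$ and the hospitals $h$ with $s\in T_h(t)$. A couple chooses from the menu
\[
X_c(t)=\{x_h: x\in c,\ h\in H,\ x\in T_h(t)\}.
\]
Let $y_i(t)\in\mathbb Z^L$ count the members of household $i$ at each location, and let $z(t)=\sum_i y_i(t)$. We write $\chi_a$ for the unit vector of location $a$.

We call $t$ \emph{feasible} if $z_h(t)\le\kappa_h$ for all $h\in H$. We call $t$ \emph{clearing} if, in addition, $z_h(t)=\kappa_h$ whenever $t_h>0$. The choices at a clearing vector form a matching, which can be blocked in only one way.

\begin{lemma}\label{lem:cut}
Let $\mu$ be the matching at a clearing vector $t$. Then $\mu(h)\subseteq D_h$ for all $h$, and no single doctor blocks $\mu$. If a couple blocks $\mu$, it does so with a pair $(h,h)$, where $h$ is a full hospital employing neither member. One member is then in $T_h(t)$. The other is in $D_h$ and ranks below everyone in $\mu(h)$.
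\end{lemma}

\begin{proof}
Clearly $\mu(h)\subseteq T_h(t)\subseteq D_h$. Suppose $h$ is open to a set $B\not\subseteq\mu(h)$. Then $B\subseteq D_h$, and we claim that $B\setminus\mu(h)$ meets $T_h(t)$. If not, then $t_h>0$, so $h$ is full, and everyone in $B\setminus\mu(h)$ ranks below everyone in $\mu(h)$. Any candidate set $Z$ then arises from $\mu(h)$ by at least one replacement with a worse doctor, and possibly by deletions. So $\mu(h)\,P_h\,Z$, a contradiction.

In particular, if $h$ is open to one doctor, she lies in $T_h(t)$. Every household already has its best option available at $t$. Hence a block must involve a pair $(h,h)$ with one member, say $m$, in $D_h\setminus T_h(t)$. Then $h$ is full and $m$ ranks below everyone in $\mu(h)$. The claim gives $f\in T_h(t)\setminus\mu(h)$.
\end{proof}

\section{Three obstacles to a stable matching}\label{sec:ex}

In each example below, the couples' preferences are given and we construct an extension. A hospital accepts only the doctors we list for it. It values its $k$-th ranked doctor at $2^{-k}$ and compares sets by total value. A single doctor ranks unlisted hospitals below $\lambda$.

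A \emph{filler} of $h$ is a single doctor who lists only $h$, and whom $h$ ranks above all non-fillers. We say that $h$ has $k$ \emph{free positions} if it has $\kappa_h-k$ fillers. By Remark \ref{rem:open}, a stable matching assigns all these fillers to $h$.

To \emph{reserve} a pair for a couple means that the hospitals in the pair accept just the members whom the pair places there. Capacities are at least two, so the couple blocks any matching that gives it something worse than a reserved pair.

The first example adapts the examples of \cite{KRS}.

\begin{example}\label{ex:alt}
Suppose $f_h\in X$ and $\Ch_c(X)=(a,b)$, where $a,b\ne h$ and $(h,h)\,P_c\,(a,b)$. Suppose also that there is a set $E$ of $\kappa_h$ doctors outside $c$, each of whom is single, or belongs to a responsive couple and prefers $h$ to $\lambda$. Reserve $(a,b)$ for $c$. Let $h$ rank $f$ first, then the doctors in $E$, and then $m$. The single doctors in $E$ list only $h$.

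Let $\mu$ be stable. If $m\in\mu(h)$, then some $d\in E$ is unemployed. Hospital $h$ gains by replacing $m$ with $d$ and keeping everyone else, so the household of $d$ blocks. Hence $m\notin\mu(h)$, and $\mu(c)$ is available in $\{f_h\}\cup O(a,b)$. The choice from this menu is the reserved pair $(a,b)$, so $\mu(c)=(a,b)$ and $\mu(h)\subseteq E$. But $h$ values $f$ above all of $E$ together. So $c$ blocks with $(h,h)$, and no stable matching exists.
\end{example}

The second example is the familiar way of exploiting a complementarity; compare \cite{HK,Tello}.

\begin{example}\label{ex:double}
Suppose single doctors are plentiful, and $c$ has a double withdrawal $(a,b)\to(a',b')$ with $a\ne b$. Put $X=O(a,b)\cup O(a',b')$. Then $\Ch_c(X)=(a,b)$ and $\Ch_c(X\setminus\{m_b\})=(a',b')$.

Reserve $(a',b')$ for $c$, and give each of $a$ and $b$ one free position. After the fillers, $a$ ranks $f,s$ and $b$ ranks $s,m$, in these orders. Here $s$ is a single doctor who lists $a$ and then $b$.

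Let $\mu$ be stable, so that $\mu(c)$ is available in $X$. If $f$ is at $a$, then $s$ is at $b$ and $m$ is not, so $c$ blocks with $(a',b')$. If $f$ is not at $a$, then $s$ is at $a$. Now $a$ is open to $f$ and $b$ is open to $m$, so $c$ blocks with $(a,b)$. Thus no stable matching exists.
\end{example}

The third obstacle involves two couples.

\begin{example}\label{ex:mix}
Suppose single doctors are plentiful. Let $c=\{f,m\}$ have a split $(\lambda,p)\to(q,r)$, and let another couple $c'=\{f',m'\}$ have a handover $(a,b)\to(b,e)$. Suppose no hospital occurs in both moves. Put
\[
X=\{m_p,f_q,m_r\},\qquad X'=O(a,b)\cup O(b,e),
\]
where the offers in $X'$ are made to $c'$. The two moves occur when $m_p$ is removed from $X$ and when $m'_b$ is removed from $X'$.

We use three single doctors besides the fillers. Doctor $s$ lists $a,p$, doctor $s_1$ lists $q,b$, and doctor $s_2$ lists $r,b$, in these orders. The hospitals are as follows.
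\begin{center}
\begin{tabular}{ccl}
\hline
hospital & free positions & ranking after the fillers\\
\hline
$a$ & 1 & $f',\ s$\\
$b$ & 2 & $f',\ s_1,\ s_2,\ m'$\\
$p$ & 1 & $s,\ m$\\
$q$ & 1 & $f,\ s_1$\\
$r$ & 1 & $m,\ s_2$\\
\hline
\end{tabular}
\end{center}
If $q=r$, this hospital has two free positions and ranks $f,m,s_1,s_2$. If $e\ne\lambda$, then $e$ accepts only $m'$.

Let $\mu$ be stable. Then $\mu(c)$ is available in $X$ and $\mu(c')$ is available in $X'$. There are two cases.
\begin{itemize}
\item[(i)] Doctor $f'$ is not at $a$. Then $s$ is at $a$, so $p$ is open to $m$, and $\mu(c)=(\lambda,p)$. It follows that $s_1$ is at $q$ and $s_2$ is at $r$. Hence $b$ is open to $m'$. Since $a$ is open to $f'$, the couple $c'$ blocks with $(a,b)$.

\item[(ii)] Doctor $f'$ is at $a$. Then $s$ is at $p$ and $m$ is not. The best remaining pair for $c$ is $(q,r)$, and $c$ can obtain it by Remark \ref{rem:open}. So $\mu(c)=(q,r)$. Consequently $s_1$ and $s_2$ are both at $b$, and $m'$ is not. Thus $\mu(c')$ is available in $X'\setminus\{m'_b\}$ and differs from $(b,e)$. Since $b$ is open to $f'$ and $e$ is open to $m'$, the couple $c'$ blocks with $(b,e)$.
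\end{itemize}
So no stable matching exists.
\end{example}

\section{Conditions on couples' preferences for stability}\label{sec:couples}

We now state conditions that exclude these obstacles. Given $P_C$, call a doctor a \emph{potential applicant} to $h$ if she is single, or if her couple places her at $h$ in its choice from some menu. Hospital $h$ is \emph{contested for $c$} if it has at least $\kappa_h$ potential applicants outside $c$. This implies $\kappa_h\le|D|-2$. When single doctors are plentiful, every hospital is contested for every couple.

\begin{definition}
A couple $c$ is \emph{altruistic at $h$} if $\Ch_c(X)\,P_c\,(h,h)$ whenever $X$ contains $f_h$ or $m_h$ and $\Ch_c(X)$ places neither member at $h$. The profile $P_C$ satisfies \emph{altruism} if each couple is altruistic at every hospital contested for it.
\end{definition}

In words, a couple that declines $h$ altogether when one member has an offer there would also decline to work there together.

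\begin{definition}
A couple is \emph{loyal} if each of its moves $(a,b)\to(a',b')$ has $a=\lambda$ or $a\in\{a',b'\}$. It is \emph{gradual} if each of its moves has $\{a,b\}\cap\{a',b'\}\ne\emptyset$.
\end{definition}

Thus loyalty excludes exactly double withdrawals and handovers. Graduality excludes exactly double withdrawals and splits. Responsive couples have both properties.

For illustration, take distinct hospitals $a,b$ and distinct hospitals $p,q,r$. Consider preferences that begin as follows, from best to worst:
\begin{align}
&(a,b),\ (b,\lambda),\ (\lambda,b),\ (a,\lambda),\ (\lambda,\lambda);\label{eq:G}\\
&(\lambda,p),\ (q,r),\ (q,\lambda),\ (\lambda,r),\ (\lambda,\lambda).\label{eq:L}
\end{align}
Pairs below $(\lambda,\lambda)$ are never chosen. Both preferences are altruistic at every hospital, since every $(h,h)$ lies below $(\lambda,\lambda)$.

In \eqref{eq:G}, the only listed pairs without a common location are $(a,b)$ and $(\lambda,\lambda)$, and no move joins them. So \eqref{eq:G} is gradual, although it has the handover $(a,b)\to(b,\lambda)$. In \eqref{eq:L}, a move from $(q,r)$ leads to $(q,\lambda)$ or $(\lambda,r)$. So \eqref{eq:L} is loyal, although it has the split $(\lambda,p)\to(q,r)$. Both preferences are bilaterally substitutable. Example \ref{ex:mix} therefore shows that this condition does not suffice in our model.

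The next lemmas produce clearing vectors. The first is deferred acceptance written in cutoffs. As in \cite{HK}, it keeps track of employers and not of particular contracts.

\begin{lemma}\label{lem:loyal}
If all couples are loyal, a clearing vector exists at every extension.
\end{lemma}

\begin{proof}
Start at $t=0$. While some hospital $h$ has $z_h(t)>\kappa_h$, raise $t_h$ by one. This is possible because $T_h(t)\ne\emptyset$.

Each step changes the choice of at most one household, and only if that household was using the offer removed. A single doctor gives up just her position at $h$. A couple makes a move $(a,h)\to(a',b')$, and by loyalty it still holds a position at $a$ if $a\in H$. So $z_h$ falls by at most one, and the demand for any other hospital does not fall. Hence $z_g(t)\ge\kappa_g$ holds throughout for each hospital $g$ with $t_g>0$. Cutoffs are bounded, so the process stops, and it stops at a clearing vector.
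\end{proof}

For gradual couples we need a suitable set of fractional demands. Let $G$ be a graph on $L$, with loops allowed. For $y\in\mathbb R^L$ and $B\subseteq L$, call $y(B)=\sum_{v\in B}y_v$ the weight of $B$. Define $K(G)$ as the set of $y\ge0$ with $y(L)=2$ whose support is covered by pairwise disjoint sets, called \emph{blocks}, such that
\begin{itemize}
\item[(K1)] any two vertices in different blocks are adjacent;
\item[(K2)] each block has weight at most one, or consists of a single vertex with a loop.
\end{itemize}
Such a family of blocks is a \emph{certificate} for $y$. After discarding vertices of weight zero, we may assume that it partitions the support.

Three facts follow from the definition. First, adding edges to $G$ can only enlarge $K(G)$. Second, the integer points of $K(G)$ are exactly the vectors $\chi_a+\chi_b$ with $ab$ an edge, or a loop if $a=b$. Third, every point of $K(G)$ vanishes at a vertex that lies on no edge or loop. Indeed, a vertex of positive weight either has a loop or lies in a block of weight at most one, and in the latter case there is a second block.

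\begin{lemma}\label{lem:contract}
Let $c$ be gradual and let $X_0\subseteq X_1$ be menus. Let $G$ have an edge or loop $ab$ for each pair $(a,b)=\Ch_c(X)$ with $X_0\subseteq X\subseteq X_1$. Then $K(G)$ is contractible.
\end{lemma}

\begin{proof}
By graduality, the choices from two menus that differ by one offer have a location in common.

\smallskip
\emph{Step 1. There is a location $g$ such that every edge and loop of $G$ has an end that equals $g$ or is adjacent to $g$.}

Let $\sigma_0=\Ch_c(X_0)$, and let $U$ be the set of locations in $\sigma_0$. Call a pair chosen between $X_0$ and $X_1$ \emph{remote} if it has no location in $U$. If there is no remote pair, any $g\in U$ will do.

Let $(a,b)$ be remote. It is the choice from $X_0\cup O(a,b)$ and shares no location with $\sigma_0$. It must therefore use two offers outside $X_0$, namely $f_a$ and $m_b$. The choice $\nu=\Ch_c(X_0\cup\{m_b\})$ shares a location with $\sigma_0$ and one with $(a,b)$. So $\nu\ne\sigma_0$, which means that $\nu$ uses $m_b$. Since $b\notin U$, we get $\nu=(\alpha,b)$ with $\alpha\in U$.

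We claim that $\alpha$ is the same for all remote pairs. Suppose another remote pair gives $\nu'=(\alpha',b')$ with $\alpha'\ne\alpha$. Then $b'\ne b$, and by symmetry we may assume $\nu\,P_c\,\nu'$. Put $Y=O(\nu)\cup O(\nu')$. The offers to $f$ in $Y$ belong to $X_0$. So every pair available in $Y$ is available in $X_0\cup\{m_b\}$ or in $X_0\cup\{m_{b'}\}$, and hence $\Ch_c(Y)=\nu$. Also
\[
O(\nu')\subseteq Y\setminus\{m_b\}\subseteq X_0\cup\{m_{b'}\},
\]
so $\Ch_c(Y\setminus\{m_b\})=\nu'$. But $\nu$ and $\nu'$ have no common location, because $\alpha,\alpha'$ are distinct elements of $U$ and $b,b'$ are distinct elements outside $U$. This contradicts graduality.

Let $g$ be the common value of $\alpha$. The second location of each remote pair is adjacent to $g$. Every other chosen pair meets $U$, and each element of $U$ equals $g$ or is adjacent to it.

\smallskip
\emph{Step 2. Removing the weight of vertices not adjacent to $g$.}

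Let $W$ be the set of vertices other than $g$ that are not adjacent to $g$. By Step 1, no vertex of $W$ has a loop, and no two distinct vertices of $W\cup\{g\}$ are adjacent. For $\theta\in[0,1]$, transfer the fraction $\theta$ of the weight of each vertex of $W$ to $g$.

We check that this keeps a point $y\in K(G)$ in $K(G)$. We may assume $y(W)>0$. Take a certificate that partitions the support. By (K1), the part of the support in $W\cup\{g\}$ lies in one block $B$. This block contains a vertex without a loop, so $y(B)\le1$. All vertices of the other blocks are adjacent to $g$. Replacing $B$ by $B\cup\{g\}$ therefore gives a certificate for every $\theta$. Thus $K(G)$ deformation retracts onto $K'=\{y\in K(G):y(W)=0\}$.

\smallskip
\emph{Step 3. Raising the weight of $g$.}

For $y\in K'$ with $y_g\ge1$, put $\rho(y)=y$. For $y_g<1$, let $\rho(y)$ have weight $1$ at $g$ and weight $y_v/(2-y_g)$ at each $v\ne g$. The map $\rho$ is continuous.

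Suppose $y_g<1$, and take a certificate that partitions the support of $y$. Remove $g$ from its block, if it is in one, and add the block $\{g\}$. Condition (K1) still holds because $y(W)=0$. Along the segment from $y$ to $\rho(y)$, the weight of $g$ is at most one and no other weight rises. So the segment lies in $K'$, and $K'$ deformation retracts onto $K''=\{y\in K':y_g\ge1\}$.

Finally, $K''$ consists of all $y\ge0$ with $y(L)=2$, $y(W)=0$ and $y_g\ge1$, subject to $y_g=1$ if $g$ has no loop. The last requirement is forced by (K2). Conversely, $\{g\}$ and the rest of the support form a certificate for any such $y$. So $K''$ is convex. It is nonempty because $K(G)$ is, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:gradual}
If all couples are gradual, a clearing vector exists at every extension.
\end{lemma}

\begin{proof}
Divide the box $\Omega=\prod_{h\in H}[0,n_h]$ into \emph{cells}. A cell is a product of sets of the form $\{k\}$ or $[k,k+1]$ with $k$ an integer. Its vertices are cutoff vectors.

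Within a cell $Q$, each non-constant coordinate $h$ decides whether one particular doctor belongs to $T_h$. This has two consequences.
\begin{itemize}
\item[(A)] The menus of a couple at the vertices of $Q$ are exactly the menus between a smallest one and a largest one.
\item[(B)] Given a vertex $t^i$ of $Q$ for each household $i$, there is one vertex $t$ with $y_i(t)=y_i(t^i)$ for all $i$. To obtain it, copy each non-constant coordinate from the vertex of the household it concerns.
\end{itemize}

For a single doctor $s$, let $K_s(Q)$ be the convex hull of her vectors $y_s(t)$ at the vertices of $Q$. For a couple $c$, let $K_c(Q)=K(G)$, where $G$ is the graph of its choices at these vertices. By (A) and Lemma \ref{lem:contract}, every $K_i(Q)$ is contractible. Its integer points are exactly the vectors $y_i(t)$ at the vertices of $Q$. Moreover $K_i(Q')\subseteq K_i(Q)$ for each face $Q'$ of $Q$.

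\smallskip
\emph{Step 1. A fractional solution.}

For each household $i$, we construct a continuous map $\varphi_i:\Omega\to\mathbb R^L$ with $\varphi_i(Q)\subseteq K_i(Q)$ for all cells $Q$. Put $\varphi_i=y_i$ at cutoff vectors, and proceed by induction on the dimension of the cell. The boundary of $Q$ is already mapped into $K_i(Q)$. Since this set is contractible, the map extends over $Q$.

Let $\Phi=\sum_i\varphi_i$. If $\tau_h=n_h$, nobody chooses $h$ at any vertex of the smallest cell containing $\tau$, so $\Phi_h(\tau)=0$. Consider the continuous map from $\Omega$ to itself whose $h$-th coordinate is
\[
\tau\longmapsto\min\bigl\{n_h,\ \max\{0,\ \tau_h+\Phi_h(\tau)-\kappa_h\}\bigr\}.
\]
By Brouwer's theorem it has a fixed point $\tau$. There, $\Phi_h(\tau)>\kappa_h$ would force $\tau_h=n_h$, and hence $\Phi_h(\tau)=0$, which is absurd. Also $\Phi_h(\tau)<\kappa_h$ forces $\tau_h=0$. Thus
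\begin{equation}\label{eq:frac}
\Phi_h(\tau)\le\kappa_h\quad\text{for all }h\in H,\quad\text{with equality if }\tau_h>0.
\end{equation}

\emph{Step 2. Rounding.}

Let $Q$ be the smallest cell containing $\tau$. For each couple $c$, fix a certificate for $\varphi_c(\tau)\in K_c(Q)$. Form the following network.
\begin{itemize}
\item Each single doctor supplies one unit. She has an arc to every location that she chooses at some vertex of $Q$.
\item Each couple supplies two units. It has an arc to a separate node for each block of its certificate. This arc has capacity two if the block is a single vertex with a loop, and capacity one otherwise. The block node has an arc to every location in the block.
\item Each hospital $h$ sends at most $\kappa_h$ units to a sink, and exactly $\kappa_h$ units if $\tau_h>0$. The location $\lambda$ sends any amount to the sink.
\end{itemize}
By \eqref{eq:frac}, the vectors $\varphi_i(\tau)$ define a feasible flow. All supplies and bounds are integers, so the integrality theorem for network flows gives an integral feasible flow.

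In this flow, household $i$ delivers to the locations an integer point of $K_i(Q)$. For a couple, the fixed certificate remains valid for that point. The point therefore equals $y_i(t^i)$ for some vertex $t^i$ of $Q$. By (B), one vertex $t$ realizes all these vectors at once. It is feasible. If $t_h>0$, then $\tau_h>0$ by the minimality of $Q$, and so $z_h(t)=\kappa_h$. Hence $t$ is clearing.
\end{proof}

A couple may have both handovers and splits without harm, provided that the other couples are responsive.

\begin{lemma}\label{lem:one}
Suppose $c$ has no double withdrawal and all other couples are responsive. Then a clearing vector exists at every extension.
\end{lemma}

\begin{proof}
Every doctor outside $c$ chooses as a single doctor would. Let $w(t)=z(t)-y_c(t)$ be their total demand. The vector $(n_h)_{h\in H}$ is feasible. Among feasible vectors, choose $t$ by the following criteria, in order:
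\begin{enumerate}
\item the pair $\sigma=\Ch_c(X_c(t))$ is as good as possible for $c$;
\item $\sum_{h\in J}t_h$ is as small as possible, where $J$ is the set of hospitals in $\sigma$;
\item $\sum_{h\in H}t_h$ is as small as possible.
\end{enumerate}
Suppose $t$ is not clearing. Then $t_b>0$ and $z_b(t)<\kappa_b$ for some hospital $b$. Obtain $t'$ from $t$ by lowering $t_b$ by one. If $c$ still chose $\sigma$ at $t'$, at most one doctor would move to $b$. Then $t'$ would be feasible, contrary to the choice of $t$. So the new offer goes to a member of $c$, say $m$, and it changes the couple's choice. In particular $w(t')=w(t)$.

Let $\mathcal U$ be the set of cutoff vectors $u\ge t'$ that agree with $t'$ on $J\cup\{b\}$ and have $w(u)=w(t)$. It contains $t'$. For $u\in\mathcal U$ we have
\[
O(\sigma)\subseteq X_c(u)\setminus\{m_b\}\subseteq X_c(t).
\]
So at $u$ the couple chooses either $\sigma$, or a better pair $(a,b)$ such that $(a,b)\to\sigma$ is a move. In the second case $u$ is infeasible, by the first criterion. If $a=\lambda$ or $a$ occurred in $\sigma$, the demand for hospitals would be at most $z(t)+\chi_b$, and $u$ would be feasible. Neither can happen, and the move is not a double withdrawal. It is therefore a handover: $\sigma=(b,e)$ with $e\ne b$, and $a\in H\setminus J$. Applying this to $u=t'$ shows that $b\in J$.

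Now let $u$ be a maximal element of $\mathcal U$. If $c$ chose $\sigma$ at $u$, then $z(u)=z(t)$, and $u$ would contradict the second criterion. So $c$ chooses a pair $(a,b)$ as above. Put $v=z(t)-\chi_e$, so that $z(u)=v+\chi_a$. We have $v_h\le\kappa_h$ for all $h\in H$, with strict inequality for $h\in J$.

Starting from $u$, we raise cutoffs while maintaining three properties: the cutoffs on $J$ are unchanged, $c$ chooses $(a,b)$, and total demand is $v+\chi_g$ for some location $g$. A vector with these properties is infeasible, by the first criterion. So $g$ is a hospital with $v_g=\kappa_g$, and in particular $g\notin J$. Raise its cutoff by one, which is possible since it is demanded. Unless the offer removed is $f_a$, the couple still chooses $(a,b)$, and at most one other doctor moves from $g$ to another location. The three properties then persist.

Cutoffs are bounded, so eventually the offer removed is $f_a$. At that step $g=a$, so the demand of the doctors outside $c$ equals $w(u)$, and the step does not change it. The resulting vector belongs to $\mathcal U$ and exceeds $u$. This contradicts maximality.
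\end{proof}

We collect the hypotheses of Lemmas \ref{lem:loyal}, \ref{lem:gradual} and \ref{lem:one} under one name.

\begin{definition}
The profile $P_C$ is \emph{compatible} if at least one of the following holds:
\begin{itemize}
\item[(a)] all couples are loyal;
\item[(b)] all couples are gradual;
\item[(c)] at most one couple is not responsive, and no couple has a double withdrawal.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:profile}
Let $P_C$ be any profile of couples' preferences.
\begin{itemize}
\item[(i)] If $P_C$ is compatible and satisfies altruism, then every extension of $P_C$ has a stable matching.
\item[(ii)] Suppose single doctors are plentiful. Then some extension of $P_C$ has no stable matching in each of the following cases: altruism fails; some couple has a double withdrawal; one couple has a handover and another has a split, with no hospital occurring in both moves.
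\end{itemize}
\end{theorem}

\begin{proof}
[Proof of part (i)] Fix an extension. By Lemma \ref{lem:loyal}, \ref{lem:gradual} or \ref{lem:one}, there is a clearing vector $t$. Let $\mu$ be its matching. If $\mu$ is not stable, a couple $c$ blocks it with a pair $(h,h)$ as described in Lemma \ref{lem:cut}. The $\kappa_h$ doctors in $\mu(h)$ are potential applicants outside $c$, so $h$ is contested for $c$. The menu $X_c(t)$ contains an offer from $h$, and the choice $\mu(c)$ places neither member there. Altruism gives $\mu(c)\,P_c\,(h,h)$, a contradiction.
\end{proof}

\begin{proof}
[Proof of part (ii)] If altruism fails, apply Example \ref{ex:alt} with $E\subseteq S$, interchanging the names of the members if necessary. For a double withdrawal $(a,b)\to(a',b')$ with $a\ne b$, apply Example \ref{ex:double}. If $a=b$, the reduced menu still contains $f_b$. The choice $(a',b')$ from it avoids $b$ and is worse than $(b,b)$, so altruism fails. The last case is Example \ref{ex:mix}.
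\end{proof}

The two parts together give an exact condition on three classes of profiles.

\begin{cor}\label{cor:exact}
Suppose single doctors are plentiful. Suppose also that no couple has a handover, or that no couple has a split, or that at most one couple is not responsive. Then every extension of $P_C$ has a stable matching if and only if $P_C$ satisfies altruism and no couple has a double withdrawal.
\end{cor}

We turn to domains. A \emph{domain} is a set of strict preferences over $L^2$. It is \emph{neutral} if it is closed under permutations of $H$. It \emph{guarantees stability} if a stable matching exists at every profile in which all couples have preferences in the domain. Among the preferences that are altruistic at every hospital, let $\mathcal L$ be the set of loyal ones and $\mathcal G$ the set of gradual ones. Both domains are neutral.

\begin{theorem}\label{thm:domain}
Suppose $|H|\ge6$, $|C|\ge2$, and single doctors are plentiful.
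\begin{itemize}
\item[(i)] A neutral domain guarantees stability if and only if it is contained in $\mathcal L$ or in $\mathcal G$.
\item[(ii)] Neither of $\mathcal L$ and $\mathcal G$ contains the other. No domain that strictly contains one of them, neutral or not, guarantees stability.
\end{itemize}
\end{theorem}

\begin{proof}
[Proof of part (i)] Sufficiency is Theorem \ref{thm:profile}(i). Conversely, let $\mathcal D$ be a neutral domain that guarantees stability. By Theorem \ref{thm:profile}(ii), every preference in $\mathcal D$ is altruistic at every hospital and has no double withdrawal.

Suppose $\mathcal D$ lies in neither $\mathcal L$ nor $\mathcal G$. Then it contains a preference with a handover and a preference with a split, possibly the same one. Each of these moves involves at most three hospitals. By neutrality and $|H|\ge6$, we may rename the hospitals in the second preference so that the two moves have no hospital in common. Give the two preferences to different couples. Theorem \ref{thm:profile}(ii) then yields a contradiction.
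\end{proof}

\begin{proof}
[Proof of part (ii)] Preference \eqref{eq:G} lies in $\mathcal G\setminus\mathcal L$, and preference \eqref{eq:L} lies in $\mathcal L\setminus\mathcal G$.

A preference outside $\mathcal L$ fails altruism, has a double withdrawal, or has a handover. In the first two cases Theorem \ref{thm:profile}(ii) applies directly. In the third, it applies once another couple is given \eqref{eq:L} on hospitals not involved in the handover. For a preference outside $\mathcal G$, argue in the same way with a split and \eqref{eq:G}.
\end{proof}

For responsive couples, no assumption on the number of single doctors is needed. In this case a member of a couple is a potential applicant to $h$ exactly when she prefers $h$ to $\lambda$.

\begin{cor}\label{cor:resp}
Suppose all couples are responsive. Every extension of $P_C$ has a stable matching if and only if the following hold for every couple $c$, every hospital $h$ contested for $c$, and every $a\in L$:
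\begin{itemize}
\item[(i)] if $a\,P_f\,h$ and $a\,R_f\,\lambda$, then $(a,\lambda)\,P_c\,(h,h)$;
\item[(ii)] if $a\,P_m\,h$ and $a\,R_m\,\lambda$, then $(\lambda,a)\,P_c\,(h,h)$.
\end{itemize}
\end{cor}

\begin{proof}
We show that these conditions are equivalent to altruism. Suppose $f_h\in X$ and $\Ch_c(X)=(a,b)$ with $a,b\ne h$. Then $a\,P_f\,h$, $a\,R_f\,\lambda$ and $b\,R_m\,\lambda$. So (i) gives $(a,b)\,R_c\,(a,\lambda)\,P_c\,(h,h)$. Conversely, altruism applied to the menu $\{f_h\}\cup O(a,\lambda)$ gives (i). The argument for $m$ is symmetric. Sufficiency now follows from Theorem \ref{thm:profile}(i), and necessity from Example \ref{ex:alt}.
\end{proof}

\begin{remark}
Extreme-altruism \cite{KRS} requires $(h',h'')\,P_c\,(h,h)$ whenever $h'\,P_f\,h$, $h'\,R_f\,h''$, $h''\,R_m\,\lambda$ and $\kappa_h\le|D|-2$, and symmetrically for $m$. Taking $h''=\lambda$ gives the conditions of Corollary \ref{cor:resp}. So Theorem 1(i) of \cite{KRS} follows.

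As defined, however, extreme-altruism is stronger than necessary. Take two hospitals $h_1,h_2$ of capacity two, two single doctors and one couple. Let $f$ value $\lambda,h_1,h_2$ at $0,-10,-11$, let $m$ value them at $0,2,5$, and let the couple rank pairs by the sum. Then $(h_2,h_2)\,P_c\,(h_1,h_1)$, which violates extreme-altruism with $h=h_2$ and $h'=h''=h_1$. Both pairs lie below $(\lambda,\lambda)$, so altruism holds and every extension has a stable matching.
\end{remark}

The last corollary covers couples that are responsive except that they refuse to share a hospital.

\begin{cor}\label{cor:apart}
Suppose each couple has individual preferences $P_f,P_m$ such that it gains when one member alone moves to a better location, unless the resulting pair is $(h,h)$ for some $h\in H$. Then all couples are gradual. If each couple also ranks all these pairs $(h,h)$ below $(\lambda,\lambda)$, then every extension has a stable matching.
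\end{cor}

\begin{proof}
Suppose a move $(a,b)\to(a',b')$ from a menu $X$ has no common location. Then $a\ne a'$, $a\ne b'$ and $a'\ne b$. If $a\,P_f\,a'$, then $(a,b')\,P_c\,(a',b')$, although $(a,b')$ is available in $X\setminus\{m_b\}$. If $a'\,P_f\,a$, then $(a',b)\,P_c\,(a,b)$, although $(a',b)$ is available in $X$. Both are impossible, so the couple is gradual. The further hypothesis implies altruism, and Theorem \ref{thm:profile}(i) applies.
\end{proof}

\section{Conditions on hospitals' preferences for stability}\label{sec:hosp}

Altruism was used only to exclude the block left open by Lemma \ref{lem:cut}. That block can also be excluded from the hospital's side. We state the condition of \cite{KRS} for one hospital and one couple.

\begin{definition}
Hospital $h$ is \emph{averse to the diversity of} $c=\{f,m\}$ if the following holds for both ways of naming the members. Whenever $f,d_1,d_2,m\in D_h$ are ranked in this order and more than $\kappa_h$ doctors rank above $m$, we have $\{d_1,d_2\}\,P_h\,\{f,m\}$.
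\end{definition}

A profile of hospitals' preferences has \emph{aversion to couple diversity} if this holds for all $h$ and $c$.

\begin{theorem}\label{thm:hosp}
Consider a profile at which $P_C$ is compatible. Suppose that for every couple $c$ and every hospital $h$ contested for $c$, either $c$ is altruistic at $h$ or $h$ is averse to the diversity of $c$. Then a stable matching exists.
\end{theorem}

\begin{proof}
Let $\mu$ be the matching at a clearing vector, and suppose $c$ blocks it with $(h,h)$. As in the proof of Theorem \ref{thm:profile}(i), $h$ is contested for $c$ and $c$ is not altruistic at $h$. So $h$ is averse to the diversity of $c$.

By Lemma \ref{lem:cut}, $h$ is full and employs neither member, and we may assume that $m$ ranks below $f$ and below everyone in $\mu(h)$. More than $\kappa_h$ doctors therefore rank above $m$. The set $Z$ with which $h$ accepts the couple omits at least two doctors of $\mu(h)$. Restoring omitted doctors only improves $Z$, so we may assume that it omits exactly two, with $d_1$ ranked above $d_2$. Cancelling the doctors common to $Z$ and $\mu(h)$ gives $\{f,m\}\,P_h\,\{d_1,d_2\}$. Since $d_2$ ranks above $m$, responsiveness forces $f$ to rank above $d_1$. This contradicts aversion.
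\end{proof}

\begin{cor}
If the hospitals' preferences have aversion to couple diversity, then a stable matching exists for all preferences of single doctors and every compatible profile $P_C$, whether or not it satisfies altruism.
\end{cor}

Responsive profiles are compatible, so Theorem \ref{thm:hosp} contains the sufficiency parts of both theorems of \cite{KRS}.

\section{Concluding remarks}\label{sec:end}

A common alternative to the blocking notion used here is that of Kojima, Pathak and Roth \cite{KPR}. Under it, $h$ accepts a couple only if both members are among the $\kappa_h$ best doctors of $\mu(h)\cup\{f,m\}$. By Remark \ref{rem:open}, such a block is also a block in our sense, and Lemma \ref{lem:cut} rules it out at a clearing vector. So under this notion, every compatible profile has a stable matching at every extension, with no need for altruism. In particular, the couples of Corollary \ref{cor:apart} may then dislike sharing a hospital to any degree. The two notions coincide when couples rank every pair $(h,h)$ below $(\lambda,\lambda)$. For domains of such preferences, Theorem \ref{thm:domain}(i) holds under either notion.

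Some cases remain open. Theorem \ref{thm:domain} classifies neutral domains, but Theorem \ref{thm:profile} does not classify every individual profile. With plentiful single doctors, the profiles it leaves undecided have at least two non-responsive couples and contain both handovers and splits. In these profiles, any handover and any split either belong to the same couple or involve a common hospital. Our necessity proofs also use the freedom of hospitals and single doctors to declare partners unacceptable. Finally, the procedure of Lemma \ref{lem:loyal} stops after at most $|H|\,|D|$ steps, whereas Lemma \ref{lem:gradual} rests on Brouwer's theorem. We do not know whether a clearing vector for gradual couples can be found in polynomial time.

\end{document}
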